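# When Do Trees See the Forest? Sharp Conditions for Detecting Simpson's Paradox with Many Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trees are used to screen data for Simpson's paradox. The justification is a theorem of Shmueli and Yahav: when cause, outcome and confounder are all binary, a paradox makes the confounder at least as good a first split as the cause. We determine how far this extends, for a binary cause and any number of finite-valued confounders, with both values of the cause present in every stratum. For nominal confounders whose combinations all occur, the conclusion holds for all binary outcomes if and only if the propensity score is additive. Under additivity we give sharp margins, which also cover numerical and multi-class outcomes under the usual impurities. For a scalar outcome and a strictly concave impurity, every branch of the tree then ends by displaying the paradox. For an arbitrary propensity score and $k$ independent nominal confounders, we find the exact factor by which the cause can lead in squared-error gain while main-effects adjustment reverses its sign. The factor is $\pi^2/4$ for $k=2$ and is asymptotic to $(k\log k)/\pi$.

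## 1. Simpson's Paradox and the order of splits

An analyst who compares two groups must decide whether to report the pooled comparison or the comparisons within strata. The choice matters most when the two point in opposite directions (Simpson (1951)). Deciding between them takes causal knowledge (Pearl (2009)). Noticing the conflict is a statistical task, and a hard one when there are many ways to stratify.

Shmueli and Yahav (2014) proposed fitting a tree of the outcome $Y$ on the cause $X$ and the potential confounders $Z$, and reading the order of the splits. Their Theorem 1 treats binary $X$, $Y$ and $Z$. It says that under a paradox, splitting on $Z$ reduces any concave impurity at least as much as splitting on $X$. Their procedure relies on a broader statement, made without proof: however many confounders there are, a top split on $X$ excludes a paradox. (A journal version appeared in 2018. We refer throughout to the working paper.)

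Other necessary conditions for reversal descend from Cornfield et al. (1959). Ding and VanderWeele (2014, 2016) allow general confounders, but bound risk differences and risk ratios, which do not determine the gains that a tree compares. Knaeble and Chan (2023) give correlation and odds ratio conditions for one binary confounder, and their correlation condition implies the Gini case of our Theorem 1 for $2\times2\times2$ tables. Later detection methods, such as those of Alipourfard et al. (2018) and Teng and Lin (2026), use other search criteria. We know of no earlier characterization of when the order of ordinary splits is reliable with several confounders.

This paper gives such a characterization, together with sharp constants and guarantees below the root. Section 2 fixes notation. Section 3 extends the theorem and finds the exact limit of its validity. Section 4 treats whole trees, sampling error, and arbitrary propensity scores. Section 5 is a discussion, and the proofs are in the Appendix.

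## 2. Trees and Reversals

### 2.1. Splits and Gains

Let $X\in\{0,1\}$, and let $Z=(Z_1,\dots,Z_k)$ take values in a finite product set $\mathcal Z$. A *stratum* is a value of $Z$ with positive probability. We assume that the propensity score $e(z)=P(X=1\mid Z=z)$ lies in $(0,1)$ in every stratum, and write $e$ for $e(Z)$. Probabilities may refer to a population or to the frequencies in a dataset.

The outcome $Y=(Y_1,\dots,Y_K)$ is square integrable. For a binary or numerical outcome, $K=1$. For a multi-class outcome, the $Y_j$ are the class indicators. Unless stated otherwise, an *impurity* is a function $\phi(y)=\sum_j\phi_j(y_j)$ with each $\phi_j$ concave. This includes entropy, the Gini index, squared error ($\phi(y)=-y^2$), and every concave impurity for a binary outcome.

A random variable $s\in[0,1]$ describes a split that sends a fraction $s$ of each record to one child. Its impurity and its gain are

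$$I(s)=E[s]\,\phi\!\left(\frac{E[sY]}{E[s]}\right)+E[1-s]\,\phi\!\left(\frac{E[(1-s)Y]}{E[1-s]}\right),\qquad G(s)=\phi(EY)-I(s)\ge0,$$

where terms of weight zero are omitted. If $\phi_j(y)=-\omega_jy^2$ up to affine terms, then

$$G(s)=\sum_j\omega_j\frac{\operatorname{Cov}(s,Y_j)^2}{E[s]\,E[1-s]}.\tag{1}$$

We call these impurities *quadratic*. They include Gini, squared error, and Pearson's $\chi^2$ statistic divided by the sample size ($\omega_j=1/EY_j$).

Let $\mathcal S$ be the family of confounder splits available to the tree. It consists of subsets of $\mathcal Z$, is closed under complements, and contains $\emptyset$. For *nominal* confounders its members are the sets $\{z:z_i\in B\}$. For *ordered* confounders they are the sets $\{z:z_i>t\}$ and their complements. Write $1_S$ for the indicator of $Z\in S$, and put

$$G^*=\max_{S\in\mathcal S}G(1_S).$$

### 2.2. Reversals and Mixtures

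Let $d(z)=E[Y\mid X=1,Z=z]-E[Y\mid X=0,Z=z]$. The pooled and the within-stratum associations are

$$c=\operatorname{Cov}(X,Y),\qquad w=E[(X-e)Y]=E[e(1-e)\,d(Z)].$$

For $K=1$, *Simpson's paradox* means that $c\,d(z)<0$ in every stratum. We mostly need a weaker condition. A *reversal* occurs if $c_jw_j\le0$ for every $j$, so individual strata may agree with the pooled sign.

**Definition 1:** For $0\le\alpha<\beta\le1$, a function $f$ on the strata is an *$(\alpha,\beta)$-mixture* if

$$f=\alpha+(\beta-\alpha)\sum_{S\in\mathcal S}\lambda_S1_S,\qquad \lambda_S\ge0,\quad\sum_S\lambda_S=1.\tag{2}$$

A *mixture* is a $(0,1)$-mixture. Every $(\alpha,\beta)$-mixture is a mixture, because $\emptyset,\mathcal Z\in\mathcal S$.

**Observation 1:** Let $f:\mathcal Z\to[0,1]$ have minimum $\alpha$ and maximum $\beta>\alpha$. It is an $(\alpha,\beta)$-mixture in each of the following cases:

1. The confounders are nominal and $f$ is *additive*, that is, a sum of functions of single coordinates. When $k=1$, every $f$ is additive.
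2. The confounders are ordered and $f$ is additive with monotone components.
3. The value of $f$ is supplied to the tree as an extra ordered predictor.

In the first two cases, write $f=\alpha+\sum_if_i(z_i)$ with $\min f_i=0$. Then $\sum_i\max f_i=\beta-\alpha$, and $f_i=\int_0^{\max f_i}1\{f_i>u\}\,du$ gives (2). In the third case, apply the same integral to $f-\alpha$.

## 3. Simpson's Paradox and Trees: The Top Split

**Theorem 1:** Suppose that $e$ is an $(\alpha,\beta)$-mixture and that a reversal occurs. Then, for every impurity,

$$G(X)\le(\beta-\alpha)\,G^*.\tag{3}$$

For entropy and for quadratic impurities,

$$G(X)\le\eta\,G^*,\qquad\eta=\left(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\right)^2\le\beta-\alpha.\tag{4}$$

For all $0<\alpha<\beta<1$, the constant in (3) is optimal for binary misclassification error, and the constant in (4) is optimal for Gini and for entropy. This holds already for $2\times2\times2$ tables with Simpson's paradox.

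The inequality of Shmueli and Yahav is the $2\times2\times2$ case with the constant replaced by 1. In Theorem 1 the constants do not depend on the number of confounders. The confounders may be dependent and may interact arbitrarily in their effect on $Y$. With nominal or ordered confounders, the winning split still uses only one of them.

The mixture condition cannot be weakened. Call the distribution of $(X,Z)$ *safe* if $G(X)\le G^*$ for every concave impurity and every binary outcome with Simpson's paradox.

**Theorem 2:**

(a) For any family $\mathcal S$, the distribution is safe if and only if $e$ is a mixture.

(b) Let the confounders be nominal, and let every point of $\mathcal Z$ be a stratum. The distribution is safe if and only if $e$ is additive. If $e$ is not additive, some binary outcome with Simpson's paradox has $G^*=0<G(X)$ for every strictly concave impurity.

(c) Let the confounders be ordered, and let every point of $\mathcal Z$ be a stratum. The distribution is safe if and only if $e$ is additive and $V^-\le e(z^0)\le1-V^+$. Here $z^0$ has every confounder at its lowest level, and $V^+$ and $V^-$ are the total rise and total fall between consecutive levels, summed over the components of $e$.

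### 3.1. Example 1: Berkeley Admissions

The Berkeley data (Shmueli and Yahav (2014), Table 4) lie outside the original theorem, since there are six departments and only four of them reverse the pooled comparison. Let $X$ indicate a female applicant. Then $c<0$ and $w\approx0.003>0$, so a reversal occurs. The propensity score ranges from $25/585$ to $393/584$, which gives $\eta\approx0.468$. By Theorem 1, some split on department gains more than 2.1 times as much as the split on gender, under Gini, entropy or $\chi^2$.

### 3.2. Example 2: A Paradox Beneath a Top Split on the Cause

Let $Z_1,Z_2$ be independent fair bits, and let the odds of $X=1$ be $3^{Z_1+Z_2}/9$. This is a logistic model without interaction, but $e$ is not additive.

TABLE 1
*Outcome rates, by cause and confounders*

| $(Z_1,Z_2)$ | $e$ | Rate, $X=0$ | Rate, $X=1$ | Overall rate |
|---|---|---|---|---|
| (0,0) | 0.10 | 0.802 | 0.782 | 0.8 |
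| (0,1) | 0.25 | 0.205 | 0.185 | 0.2 |
| (1,0) | 0.25 | 0.205 | 0.185 | 0.2 |
| (1,1) | 0.50 | 0.810 | 0.790 | 0.8 |
| Pooled | 0.275 | 0.495 | 0.514 | 0.5 |

Every stratum in Table 1 reverses the pooled comparison. Yet each confounder alone is independent of $Y$, so a Gini or entropy tree splits first on $X$. The claim that such a tree excludes a paradox is therefore false for joint stratification.

### 3.3. Example 3: Three Outcome Classes

With more than two classes, Theorem 1 does not extend from impurities $\sum_j\phi_j$ to all symmetric concave functions. Let $Z$ be a fair bit and $e(z)=(1+2z)/4$. Given $X=x$ and $Z=z$, let the class probabilities, in thousandths, be

$$(401+16z-4x,\quad402+18z-8x,\quad197-34z+12x).$$

The within-stratum differences are $(-4,-8,12)$ and the pooled differences are $(4,1,-5)$, so every class shows the paradox. Splitting on $Z$ gives children $(400,400,200)$ and $(414,414,172)$. Splitting on $X$ gives $(405,406.5,188.5)$ and $(409,407.5,183.5)$. Under the misclassification error $1-\max_jy_j$, the gain of $Z$ is zero and the gain of $X$ is $0.00075$.

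## 4. Multiple Potential Confounders: Whole Trees and Arbitrary Propensities

### 4.1. Guarantees for X-Terminal Trees

The *X-terminal tree* of Shmueli and Yahav ends a branch once it splits on $X$. We take it to choose a split of largest gain among $X$ and $\mathcal S$ at each node, with ties broken arbitrarily, and also to stop if no gain is positive. For a node $A\subseteq\mathcal Z$, let $c_A$ and $w_A$ denote $c$ and $w$ conditional on $Z\in A$.

An $X$ split at $A$ displays the sign of $c_A$, which is adjusted only for the splits above it. In contrast, $w_A$ is adjusted for all confounders.

**Theorem 3:** Let $K=1$.

(a) If $e$ is a mixture, then $c_Aw_A\ge0$ at every $X$ split.

(b) Suppose in addition that $\phi$ is strictly concave and Simpson's paradox holds. Then the top split is on a confounder, every branch ends with an $X$ split, and every $X$ split displays the sign opposite to the pooled one.

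(c) Let $e$ be arbitrary and $Y\in[0,1]$. Fix $\mathcal S$, a mixture $f$, an integer $D\ge0$ and $\delta\in(0,1)$, and grow the tree on an i.i.d. sample. With probability at least $1-\delta$, every $X$ split with at most $D$ splits above it satisfies

$$\sigma_Aw_A\ \ge\ -E\big[\,|e-f|\ \big|\ Z\in A\big]-\sqrt{\frac{2\log(4|\mathcal S|^D/\delta)}{n_A}}.$$

Here $n_A$ is the number of records in the node, $\sigma_A$ is the sign displayed in the sample, and $w_A$ is the population value.

Theorem 3 suggests a repair for Example 2: supply the propensity score as one more predictor. By Observation 1, Theorem 1 and parts (a) and (b) then apply to any nonconstant $e$, and part (c) covers a score estimated on separate data. Adjusting for this score is due to Rosenbaum and Rubin (1983), and Hahn et al. (2020) recommend it as a predictor in Bayesian tree ensembles.

### 4.2. How Large a Lead Excludes a Reversal?

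When $e$ is not a mixture, we can still ask whether a large enough lead of $X$ rules out a reversal. Theorem 2(b) shows that no lead suffices in general. For independent confounders and main-effects adjustment, there is an exact answer.

Let $\tau$ be the coefficient of $X$ in the least-squares regression of $Y$ on $X$ and indicators of the levels of each $Z_i$. Simpson's paradox implies $c\tau<0$ if $E[Y\mid X,Z]$ follows this regression model. It also does so if $E[Y\mid Z]$ is additive, since $\tau$ then has the sign of $w$.

Let $\xi_1,\dots,\xi_k$ be independent standard exponential variables, and define

$$\Psi(v_1,\dots,v_k)=\frac1\pi\left(E\sqrt{\frac{v_1}{\xi_1}+\dots+\frac{v_k}{\xi_k}}\right)^2,\qquad C_k=\Psi(1,\dots,1).$$

**Theorem 4:** Let $Z_1,\dots,Z_k$ be independent and nominal, and let $e$ be arbitrary. Let $K=1$, with squared error as the impurity (or Gini, for binary $Y$). Let $G_i$ be the best gain of a split on $Z_i$. If $c\tau\le0$, then

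$$G(X)\le\Psi(G_1,\dots,G_k)\le C_k\,G^*.\tag{5}$$

For every $k$, the ratio $G(X)/G^*$ comes arbitrarily close to $C_k$ among binary outcomes with Simpson's paradox and additive $E[Y\mid Z]$. Moreover,

$$C_1=1,\qquad C_2=\frac{\pi^2}{4},\qquad C_k\sim\frac{k\log k}{\pi}\quad(k\to\infty).$$

Thus, with two independent confounders, a lead by a factor of 2.47 certifies that main-effects adjustment preserves the sign. A factor of 2.46 does not.

## 5. Discussion

Whether the order of splits can be trusted depends on how the cause is assigned, which can be examined without looking at the outcome. The results answer three practical questions.

1. *Does a top split on $X$ exclude a paradox?* If the propensity score is a mixture, it does, by Theorem 3(a). Otherwise there is an outcome and an impurity for which it does not.
2. *Will the tree display a paradox that is present?* Under the conditions of Theorem 3(b), it does so on every branch. The mixture condition can be met by adding the propensity score as a predictor.
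3. *What can be said without that predictor?* For independent confounders, Theorem 4 gives the exact lead that excludes a main-effects reversal.

The cause is binary throughout. Our results compare binary splits by their gains, so they do not cover conditional-inference trees that first select a variable using tests with different degrees of freedom. Theorem 4 concerns only the top split and quadratic impurity. None of the results says which level of aggregation is causally correct.

## Appendix: Proofs of the Relationships between Gains and Reversals

### A.1. Mixtures of Splits

**Proof objective:** to compare $X$ with a confounder split drawn at random from the mixture representing $e$.

Comparison through randomization is in the spirit of Blackwell (1953). Klusowski and Tian (2024) bound the best gain from below in terms of an additive function, also by averaging over splits, in order to prove consistency of trees. The constants $\beta-\alpha$ and $\eta$ are the classical contraction coefficients of a binary channel (for $\eta$, see Ahlswede and Gács (1976)).

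**Lemma 1:** Let $K=1$ and $G(X)>0$, and put $\mu_x=E[Y\mid X=x]$. Let $\bar s=\sum_l\lambda_ls_l$ be a finite convex combination of $[0,1]$-valued random variables. There exist $g\ne0$ with the sign of $c$, and $t$ between $\mu_0$ and $\mu_1$, such that

$$\sum_l\lambda_lG(s_l)\ \ge\ G(X)-g\,E[(X-\bar s)(Y-t)].\tag{6}$$

This holds without any assumption on $e$. If $\bar s=e$, the right side equals $G(X)-gw$.

**Proof of Lemma 1:** Since $G(X)>0$, we have $\mu_0\ne\mu_1$. Let $F$ be the finite set consisting of $\mu_0$, $\mu_1$, $EY$ and the child means of all the $s_l$. The piecewise linear interpolant of $\phi$ on $F$ is concave. Hence there are affine functions $a_0,a_1$ with $a_x\ge\phi$ on $F$ and $a_x(\mu_x)=\phi(\mu_x)$. It follows that

$$I(s_l)\le E[s_la_1(Y)+(1-s_l)a_0(Y)],\qquad I(X)=E[Xa_1(Y)+(1-X)a_0(Y)].$$

With $\ell=a_0-a_1$, subtraction gives $G(s_l)\ge G(X)-E[(X-s_l)\ell(Y)]$.

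We have $\ell(\mu_0)\le0\le\ell(\mu_1)$. If $\ell\equiv0$, then $I(X)=a_0(EY)\ge\phi(EY)$, contradicting $G(X)>0$. So $\ell(y)=g(y-t)$, where $t$ lies between the two means and $g$ has the sign of $\mu_1-\mu_0$, which is the sign of $c$. Averaging over $l$ gives (6). The last statement follows from $E[X-e]=0$. ∎

Our extremal examples all use one family of binary outcomes. For a function $h$ with $|h|\le1/4$ and for $0<\gamma<1/4$, set

$$P(Y=1\mid X,Z)=\tfrac12+h(Z)-\gamma(X-e).\tag{7}$$

Then $E[Y\mid Z]=\frac12+h$, $d\equiv-\gamma$, and $c=\operatorname{Cov}(e,h)-\gamma E[e(1-e)]$. If $\operatorname{Cov}(e,h)>0$, Simpson's paradox holds for all small $\gamma$. We also note that for the misclassification error $\phi(y)=\min(y,1-y)=y-2(y-\frac12)^+$,

$$I(s)=EY-2\big(E[s(Y-\tfrac12)]\big)^+-2\big(E[(1-s)(Y-\tfrac12)]\big)^+.\tag{8}$$

**Proof of Theorem 1:** Suppose that $e=\sum_l\lambda_ls_l$ as in Lemma 1. We claim that

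$$G(X)\le\sum_l\lambda_lG(s_l).\tag{9}$$

Both sides are sums over the coordinates $j$. For a coordinate in which $X$ has zero gain, the inequality is trivial. For any other coordinate it follows from Lemma 1, since the reversal gives $gw_j\le0$.

By (2), $e$ is the convex combination of $1$, $0$ and the $1_S$ with weights $\alpha$, $1-\beta$ and $(\beta-\alpha)\lambda_S$. Constants have zero gain, so (9) gives (3).

For (4), put $\kappa(v)=\alpha+(\beta-\alpha)v$, so that $e=\sum_S\lambda_S\kappa(1_S)$. By (9), it suffices to show $G(\kappa(1_S))\le\eta\,G(1_S)$ when $0<P(Z\in S)<1$. The Cauchy–Schwarz inequality gives

$$\kappa(v)(1-\kappa(v))=[v\beta+(1-v)\alpha]\,[(1-v)(1-\alpha)+v(1-\beta)]\ge v(1-v)\left(\sqrt{\beta(1-\alpha)}+\sqrt{\alpha(1-\beta)}\right)^2.$$

Since $\beta-\alpha=\beta(1-\alpha)-\alpha(1-\beta)$, multiplying by $\eta$ yields

$$(\beta-\alpha)^2\,v(1-v)\le\eta\,\kappa(v)(1-\kappa(v)).\tag{10}$$

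Together with (1), this settles quadratic impurities. For entropy,

$$G(s)=\sum_jP(\text{class }j)\,\mathrm{KL}\big(E[s\mid\text{class }j],\,E[s]\big),\qquad\mathrm{KL}(a,b)=\int_b^a\frac{a-u}{u(1-u)}\,du.$$

Substituting $u=\kappa(v)$ and using (10) gives $\mathrm{KL}(\kappa(a),\kappa(b))\le\eta\,\mathrm{KL}(a,b)$, as required.

For optimality, take binary $Z$ with $P(Z=1)=q$ and $e=\kappa(Z)$. Use (7) with $h=\varepsilon(Z-q)$. Then $EY=\frac12$, and $c/\operatorname{Cov}(Z,Y)\to\beta-\alpha$ as $\gamma\to0$. By (8), the misclassification gain is $2|\operatorname{Cov}(s,Y)|$, so $G(X)/G^*\to\beta-\alpha$.

For Gini, the limit of the ratio is $(\beta-\alpha)^2q(1-q)/[\kappa(q)(1-\kappa(q))]$. This equals $\eta$ when $q^2/(1-q)^2=\alpha(1-\alpha)/[\beta(1-\beta)]$, the equality case of (10). For entropy, let $\varepsilon\to0$ afterwards. A second-order expansion at $\frac12$ gives the same limit as for Gini. ∎

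### A.2. Necessity of the Mixture Condition

**Proof objective:** to turn a hyperplane separating $e$ from the mixtures into an outcome that misleads the tree.

**Proof of Theorem 2:** (a) Sufficiency is Theorem 1. Suppose that $e$ is not a mixture. The mixtures form a compact convex set of functions on the strata. Hence there is an $h$, scaled so that $|h|\le1/4$, with

$$E[eh]>M:=\max_{S\in\mathcal S}E[1_Sh]\ge\max(0,Eh).$$

In particular $\operatorname{Cov}(e,h)>M-E[e]E[h]\ge0$. Take the outcome (7) with $\gamma$ so small that the paradox holds and

$$E[X(Y-\tfrac12)]=E[eh]-\gamma E[e(1-e)]>M.$$

Under misclassification error, (8) gives $I(X)<EY-2M$. For $s=1_S$, the two positive parts in (8) add up to $E[1_{S'}h]$ for some $S'\in\{\emptyset,S,S^c,\mathcal Z\}$. So $I(1_S)\ge EY-2M$, and $G(X)>G^*$.

(b) Every mixture of nominal splits is additive. The equivalence therefore follows from (a) and Observation 1, a constant $e$ being trivially a mixture. If $e$ is not additive, let $r\ne0$ be its residual after orthogonal projection in $L^2$ onto the additive functions. Use (7) with $h=\varepsilon r$. Every $1_S$ is uncorrelated with $Y$, so $G^*=0$. Also $\operatorname{Cov}(e,h)=\varepsilon E[r^2]>0$. For small $\gamma$ the paradox holds with $c>0$, and strict concavity gives $G(X)>0$.

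(c) By (a), it suffices to describe the mixtures, all of which are additive. Let $\Delta_{it}$ be the increment of $e$ when $z_i$ moves from level $t$ to the next level. Suppose that $e$ is a mixture with weights $a_{it}$ on $\{z_i>t\}$ and $b_{it}$ on $\{z_i\le t\}$. Then $a_{it}-b_{it}=\Delta_{it}$, so

$$e(z^0)=\lambda_{\mathcal Z}+\sum b_{it}\ge V^-,\qquad1-e(z^0)=\lambda_\emptyset+\sum a_{it}\ge V^+.$$

Conversely, given additivity and these bounds on $e(z^0)$, take $a_{it}=\Delta_{it}^+$, $b_{it}=\Delta_{it}^-$, $\lambda_{\mathcal Z}=e(z^0)-V^-$ and $\lambda_\emptyset=1-e(z^0)-V^+$. These weights are nonnegative, sum to one, and reproduce $e$. ∎

### A.3. X-Terminal Trees

**Proof objective:** to apply Lemma 1 inside each node.

**Proof of Theorem 3:** (a) Conditioning on $Z\in A$ changes neither $e(z)$ nor its representation as a mixture. At an $X$ split, the gain of $X$ is positive and at least that of every $1_S$. Lemma 1 then gives $gw_A\ge0$, where $g$ has the sign of $c_A$.

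(b) Assume that $c>0$ and $d<0$, the other case being symmetric. Then $w_A<0$ at every node. An $X$ split has positive gain, so $c_A\ne0$, and (a) gives $c_A<0$. In particular, the top split is not on $X$.

Suppose that a branch stops at $A$ without an $X$ split. By strict concavity, $X$ and all the $1_S$ are uncorrelated with $Y$ given $Z\in A$. The same then holds for the mixture $e$, so

$$w_A=c_A-\operatorname{Cov}(e,Y\mid Z\in A)=0,$$

a contradiction. Each confounder split with positive gain leaves fewer strata in both children. So every branch is finite and ends with an $X$ split.

(c) Put $Q_t=(X-f(Z))(Y-t)$, which lies in $[-1,1]$ for $t\in[0,1]$. Let $r_A$ be the square root in the statement. Every node in question is an intersection of $D$ members of $\mathcal S$, and there are at most $|\mathcal S|^D$ such sets.

Fix one such set $A$ and condition on which records fall in it. If $n_A\ge1$, Hoeffding's inequality shows that the node average of $Q_t$ differs from $E[Q_t\mid Z\in A]$ by more than $r_A$ with probability at most $2\exp(-n_Ar_A^2/2)=\delta/(2|\mathcal S|^D)$. With probability at least $1-\delta$, no such deviation occurs for any $A$ and $t\in\{0,1\}$. Since $Q_t$ is affine in $t$, none then occurs for any $t\in[0,1]$.

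At an $X$ split, apply Lemma 1 to the empirical distribution of the node, with $\bar s=f$. As in (a), the node average of $\sigma_AQ_t$ is nonnegative for some $t\in[0,1]$. Therefore

$$-r_A\le\sigma_AE[Q_t\mid Z\in A]=\sigma_Aw_A+\sigma_AE[(e-f)(Y-t)\mid Z\in A],$$

and $|Y-t|\le1$ completes the proof. ∎

### A.4. Independent Confounders

**Proof objective:** to show that the worst case for each confounder is a Student distribution with two degrees of freedom, and that a sum of such variables is best split at zero.

The function $\sqrt{a^2+t^2}$ below is familiar from the mean–variance bounds of Scarf (1958) and Bowers (1969).

**Lemma 2:** Let $U$ have mean zero and let $a\ge0$. The following are equivalent:

1. $(E[U1_B])^2\le a^2P(B)(1-P(B))$ for all events $B$.
2. The same inequality holds for all events $B=\{U>t\}$.
3. $E|U-t|\le\sqrt{a^2+t^2}$ for all real $t$.

**Proof of Lemma 2:** Clearly 1 implies 2. For any $B$, with $q=P(B)$,

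$$2E[U1_B]+t(1-2q)=E[(U-t)(2\cdot1_B-1)]\le E|U-t|,$$

with equality for $B=\{U>t\}$. Under 2, the left side for this $B$ is at most $2a\sqrt{q(1-q)}+t(1-2q)$, which is at most $\sqrt{a^2+t^2}$ by Cauchy–Schwarz. This gives 3. Under 3,

$$2E[U1_B]\le\inf_t\left(\sqrt{a^2+t^2}-t(1-2q)\right)=2a\sqrt{q(1-q)}.$$

Applying this also to the complement of $B$ gives 1. ∎

Let $N,N_1,\dots,N_k$ be standard normal variables, independent of each other and of the $\xi_i$. Put $T_i=N_i/\sqrt{2\xi_i}$. Integrating over $\xi_i$ shows that $T_i$ has density $\frac12(1+x^2)^{-3/2}$. Consequently

$$E|aT_i-t|=\sqrt{a^2+t^2}.\tag{11}$$

Indeed, for $a=1$ both sides have second derivative $(1+t^2)^{-3/2}$, and both equal $|t|+o(1)$ as $|t|\to\infty$. The general case follows by scaling.

**Lemma 3:** For $v_1,\dots,v_k\ge0$, let $W=\sum_i\sqrt{v_i}\,T_i$ and $a=\sqrt{\Psi(v_1,\dots,v_k)}$. Then $E|W|=a$, and $E|W-t|\le\sqrt{a^2+t^2}$ for all $t$.

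**Proof of Lemma 3:** We may assume that some $v_i>0$. Put $H=(\sum_iv_i/\xi_i)^{-1}$ and $\rho=H^{-1/2}$. Then $W$ is distributed as $\rho N/\sqrt2$, and $E\rho=a\sqrt\pi$. Hence $E|W|=a$.

*Step 1.* This step is the argument of Block and Savits (1976, 1980). For $0<\theta<1$ and bounded nondecreasing $h\ge0$,

$$\big(E[h(\xi_1/\theta)^\theta]\big)^{1/\theta}\ge E[h(\xi_1)].\tag{12}$$

Equality holds for indicators of half-lines. The left side is positively homogeneous in $h$, and superadditive by the reverse Minkowski inequality. So (12) holds for nonnegative combinations of such indicators, and then in general by approximation.

Write $\xi=(\xi_1,\dots,\xi_k)$. We claim that $P(\xi/\theta\in V)\ge P(\xi\in V)^\theta$ for every increasing Borel set $V\subseteq(0,\infty)^k$. For $k=1$ this is (12). For larger $k$, let $h(x)=P((\xi_1,\dots,\xi_{k-1},x)\in V)$, which is nondecreasing. Induction and (12) give

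$$P(\xi/\theta\in V)\ge E[h(\xi_k/\theta)^\theta]\ge P(\xi\in V)^\theta.$$

*Step 2.* As a function of $\xi$, $H$ is nondecreasing and homogeneous of degree one. Step 1 therefore gives $P(H>\theta u)\ge P(H>u)^\theta$. The function $\Lambda(u)=-\log P(H>u)$ is continuous, positive and finite on $(0,\infty)$, and we have just shown that $\Lambda(u)/u$ is nondecreasing. Also, $\Lambda(H)$ is standard exponential.

*Step 3.* Put $\rho'=a\,\Lambda(H)^{-1/2}$. Then $E\rho'=a\sqrt\pi=E\rho$. By Step 2, the ratio $\rho'/\rho=a(H/\Lambda(H))^{1/2}$ is a continuous nondecreasing function of $\rho$. Because the means agree, this function equals 1 at some $r_0>0$. Thus $\rho'\le\rho$ when $\rho\le r_0$, and $\rho'\ge\rho$ when $\rho\ge r_0$.

The function $J(r)=E|rN/\sqrt2-t|$ is convex and Lipschitz. With $J'$ its right derivative,

$$J(\rho')-J(\rho)\ge J'(\rho)(\rho'-\rho)\ge J'(r_0)(\rho'-\rho).$$

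Taking expectations gives $E|W-t|=EJ(\rho)\le EJ(\rho')=E|aT_1-t|$. Now apply (11). ∎

**Proof of Theorem 4:** For binary $Y$, the Gini gain is twice the squared-error gain, and (5) is homogeneous. So we use squared error.

*The bound.* Let $U_i=E[Y\mid Z_i]-EY$ and $U=\sum_iU_i$. Each event $\{U_i>t\}$ is a split on $Z_i$. By (1), Lemma 2 and (11),

$$E|U_i-t|\le E\big|\sqrt{G_i}\,T_i-t\big|\quad\text{for all }t.$$

Take the $T_i$ independent of $Z$. Since the $U_i$ are independent, we may replace them by the $\sqrt{G_i}\,T_i$ one at a time, conditioning on the other summands. With $\Psi=\Psi(G_1,\dots,G_k)$, Lemma 3 then gives $E|U-t|\le\sqrt{\Psi+t^2}$ for all $t$. Lemma 2 with $B=\{X=1\}$ yields

$$(E[XU])^2\le\Psi\operatorname{Var}(X).$$

Let $\Pi$ be the orthogonal projection onto additive functions of $Z$. By independence, $\Pi Y=EY+U$. The partial regression formula gives

$$\tau\,E[(X-\Pi X)^2]=E[X(Y-\Pi Y)]=c-E[XU].$$

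The expectation on the left is positive, because $0<e<1$. So $c\tau\le0$ implies $|c|\le|E[XU]|$, and $G(X)=c^2/\operatorname{Var}(X)\le\Psi$. The second inequality in (5) holds because $\Psi$ is monotone and homogeneous.

*Optimality.* Let $Z_i$ record the cell containing $T_i$ in a finite partition of the line, and put $\tilde U=\sum_iE[T_i\mid Z_i]$. Along refining partitions that generate the Borel sets, $\tilde U\to\sum_iT_i$ in $L^1$. Hence $E|\tilde U|\to\sqrt{C_k}$ by Lemma 3.

For small $\zeta>0$, set $e=\zeta+(1-2\zeta)1\{\tilde U>0\}$. Use (7) with $h=\varepsilon\tilde U$, where $\varepsilon>0$ is small enough that $|h|\le1/4$. Then $E[Y\mid Z]$ is additive. For an event $B$ determined by $Z_i$, we have $\operatorname{Cov}(1_B,Y)=\varepsilon E[T_i1_B]$. So $G^*\le\varepsilon^2$, by (11) and Lemma 2. On the other hand,

$$c=\tfrac12\varepsilon(1-2\zeta)E|\tilde U|-\gamma E[e(1-e)],\qquad G(X)\ge4c^2.$$

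For a fine partition and small $\zeta$ and $\gamma$, the paradox holds and $G(X)/G^*$ is as close to $C_k$ as we wish.

*Values.* By Lemma 3, $C_k=(E|T_1+\dots+T_k|)^2$. By (11), $C_1=1$ and

$$E|T_1+T_2|=E\sqrt{1+T_2^2}=\frac12\int_{-\infty}^\infty\frac{dx}{1+x^2}=\frac\pi2.$$

For large $k$, let $R=\sum_i1/\xi_i$ and $R'=\sum_i\min(1/\xi_i,k)$. Since $P(1/\xi_i>x)=1-\exp(-1/x)$, we have $ER'=k(\log k+O(1))$ and $\operatorname{Var}(R')\le2k^2$. Thus $R'/(k\log k)\to1$ in $L^2$, and $E\sqrt{R'}\sim\sqrt{k\log k}$. Finally,

$$0\le E\sqrt R-E\sqrt{R'}\le k\int_0^{1/k}x^{-1/2}\,dx=2\sqrt k.$$

Therefore $C_k=(E\sqrt R)^2/\pi\sim(k\log k)/\pi$. ∎
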